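# The price of convexity in doubly robust learning: sharp limits for estimating causal contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Neyman-orthogonal losses for causal contrasts such as the conditional relative risk are nonconvex, although the risks they estimate are convex. We determine exactly when this can be repaired at no statistical cost. For a convex symmetric action space, a convex risk estimator asymptotically equivalent to the one-step estimator exists if and only if the fat-shattering dimension at scale $\gamma$ is $o(\gamma^{-4})$. If this condition fails, every convex estimator has non-negligible bias at distributions where the one-step estimator is exactly unbiased. For Hölder classes the threshold is smoothness $s>d/4$. Plug-in estimators, including that of the EP-learner, require $s>d/2$. We also determine what can be done with software that accepts only convex losses. For a convex action space, logarithmically many ordinary logistic regressions approximate the orthogonal learner. For an arbitrary class of $M$ functions, a power of $M$ calls can be necessary for consistency, although one call with the orthogonal loss suffices.

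## 1 Introduction

### 1.1 Background

Heterogeneous causal contrasts are commonly learned by minimizing an estimated risk. Orthogonal learning uses a one-step estimator of that risk, whose bias is of second order in the nuisance errors (Foster and Syrgkanis, 2023; Kennedy, 2023). The correction can destroy convexity. For the entropy risk of the conditional relative risk (CRR; Jiang et al., 2019), it produces a logistic regression with negative weights. Similar difficulties arise with instrumental variables (Abadie et al., 2002) and noisy labels (Natarajan et al., 2013).

Van der Laan, Carone and Luedtke (2024) addressed this problem with efficient plug-in (EP) learning; see also Vansteelandt and Morzywołek (2023). They adjust the outcome regression along a sieve, so that the plug-in risk is both convex and uniformly within $o_p(n^{-1/2})$ of a one-step risk. Their theorem assumes polynomial nuisance rates, a sieve that approximates the action space, and an entropy bound that amounts to $s>d/2$ for Hölder classes.

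This leaves the underlying question open: is double robustness compatible with convexity in general? If so, those assumptions reflect only the construction. If not, there is a boundary that no method can cross.

### 1.2 Our contributions

We show that the boundary exists and locate it.

1. We give a necessary and sufficient condition for a convex estimator to match the one-step estimator (Theorem 4). The attaining estimator uses no sieve and no tuning parameter. The converse covers all convex estimators and asks only for small bias at each fixed function.
2. We show that obtaining convexity through a plug-in is strictly more costly, and that the threshold $s>d/2$ of EP-learning is necessary for that approach (Theorems 1 and 6).
3. We prove an exponential separation in the number of calls to standard software needed for convex and for nonconvex action spaces (Theorems 2 and 5).

For the CRR over a Hölder ball, the results are as follows. The bias is taken over distributions at which the doubly robust remainder is zero.

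| Risk estimator | Smallest worst-case bias, for $s<d/2$ | Bias $o(n^{-1/2})$ attainable |
|---|---|---|
| Unrestricted | $0$ | always |
| Convex | $\asymp n^{-2s/d}$ | if and only if $s>d/4$ |
| Plug-in | $\asymp n^{-s/d}$ | if and only if $s>d/2$ |

## 2 Problem setup

### 2.1 Data structure and notation

We observe $n$ independent copies of $O=(W,X)\sim P$, where $W\in\mathcal W$ is a covariate. In the causal examples, $X=(A,Y)$ consists of a treatment and an outcome. We write $P_n$ for the empirical mean, $\|f\|_n^2=P_nf^2$, $f_+=\max(f,0)$ and $[n]=\{1,\dots,n\}$.

Nuisance estimates are fitted on independent data and treated as fixed. Under cross-fitting, our risk estimator can be computed in each fold and averaged. Let $L(o,t)$ be the orthogonal loss with these estimates inserted, and let dots denote derivatives in $t$. The one-step risk estimator and its mean are
$$R_n(\theta)=P_nL(O,\theta(W)),\qquad \bar R_P(\theta)=E_PR_n(\theta).$$
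Thus $\bar R_P$ is the population risk $R_P$ plus the usual second-order remainder.

We use the following conditions.

**C1)** *Action space.* $\mathcal F$ is a convex class of measurable functions $\mathcal W\to[-1,1]$ with $\mathcal F=-\mathcal F$, and it has a countable pointwise dense subset.

**C2)** *Smooth loss.* On $[-1,1]$, the functions $L$, $\dot L$ and $\ddot L$ are bounded by $K$, and the family $\{\ddot L(o,\cdot)\}$ is equicontinuous.

**C3)** *Nonconvex loss.* There are a conditional law $q(\cdot\mid w)$ for $X$, a set $B$ of observations and $\kappa>0$ such that $q(B\mid w)\ge\kappa$ for all $w$, and $\ddot L(o,t)\le-\kappa$ for all $o\in B$ and $|t|\le1$.

Fix $c_0\in(0,K]$. We measure the failure of strong convexity in the population by
$$b_P(w)=\sup_{|t|\le1}\big(c_0-E_P[\ddot L(O,t)\mid W=w]\big)_+,\qquad \mathcal M=\{P:b_P(W)=0\text{ a.s.}\}.$$

Under C3, fix functions $\xi_1,\dots,\xi_k$ of $o$, bounded by one and with mean zero under each $q(\cdot\mid w)$, such that
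$$\xi_1+\dots+\xi_k=1_B-q(B\mid w).$$
One may always take $k=1$. In causal problems we use one term for each factor of the likelihood. For $\varepsilon\in(0,1/2]$, let $\mathcal P_\varepsilon$ consist of all $P$ whose conditional law at each $w$ is $q$ or one of the laws $(1\pm\varepsilon\xi_l)q$. The covariate distribution is unrestricted.

**Example 1 (conditional relative risk).** Let $A$ and $Y$ be binary, with outcome regression $\mu_P$ and propensity score $\pi_P$. Suppose the estimates $\mu_n$ and $\pi_n$ take values in $[\eta,1-\eta]$. With $\ell(t)=\log(1+e^t)$,
$$R_P(\theta)=E_P[\mu_P(0,W)\ell(\theta(W))+\mu_P(1,W)\ell(-\theta(W))],$$
and the orthogonal loss is
$$L(o,t)=\chi_0\ell(t)+\chi_1\ell(-t),\qquad \chi_a=\mu_n(a,W)+\frac{1(A=a)}{\pi_n(a\mid W)}\{Y-\mu_n(a,W)\}.$$
We have $\ddot L=(\chi_0+\chi_1)\ddot\ell$ and $E_P[\chi_a\mid W]-\mu_P=(\pi_P/\pi_n-1)(\mu_P-\mu_n)$.

Put $r_a=\mu_n(a,w)/\pi_n(a\mid w)$. When $(A,Y)=(a,0)$, the weight $\chi_0+\chi_1$ equals $\pi_n(1-a\mid w)(r_{1-a}-r_a)$. It is negative in one arm unless $r_0=r_1$. So C3 holds whenever $|r_1-r_0|$ is bounded away from zero: take $q$ to be the law given by $(\pi_n,\mu_n)$, and $B$ to be the event that the weight is negative.

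Take $\xi_1=1_B-q(B\mid a,w)$ and $\xi_2=q(B\mid a,w)-q(B\mid w)$. The first changes only the outcome regression and the second only the propensity score. Under every $P\in\mathcal P_\varepsilon$, therefore, one nuisance estimate is exact at each $w$ and the other is within $\varepsilon$. Hence **$R_n$ is exactly unbiased for $R_P$ on $\mathcal P_\varepsilon$**. Also $\mu_P\in[\eta/2,1-\eta/2]$, so $\mathcal P_\varepsilon\subset\mathcal M$ for $c_0=\eta\ddot\ell(1)$.

**Example 2 (general contrasts).** The orthogonalized losses of van der Laan et al. (2024, Section 2) satisfy C2 under boundedness and positivity. Suppose their population loss has second derivative at least $c_0$. A Taylor expansion in $\mu$ then gives
$$E_Pb_P\lesssim\|\pi_n-\pi_P\|\,\|\mu_n-\mu_P\|+\|\mu_n-\mu_P\|^2$$
in $L^2(P)$ norms. The last term is absent if the loss is affine in $\mu$.

### 2.2 Statistical goal

A *risk estimator* maps the sample, possibly with independent randomization, to a function $\widehat R:\mathcal F\to\mathbb R$. It is *convex* if this function is always convex. It is a *convex-loss estimator* if
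$$\widehat R(\theta)=\sum_{i=1}^n\phi_i(\theta(W_i))$$
for convex functions $\phi_i$ that may depend on the whole sample. The EP risk for the CRR is of this form.

We ask when a convex estimator can match $R_n$. The strongest requirement we consider is uniform equivalence over $\mathcal F$. The weakest concerns only
$$\operatorname{Bias}_\varepsilon(\widehat R)=\sup_{P\in\mathcal P_\varepsilon}\ \sup_{\theta\in\mathcal F}\big|E_P\widehat R(\theta)-\bar R_P(\theta)\big|,$$
which we set to infinity if $\widehat R(\theta)$ is not integrable.

Let $\operatorname{fat}(\gamma)$ be the supremum of all $m$ for which there are $w_1,\dots,w_m$ with
$$[-\gamma,\gamma]^m\subset\{(\theta(w_1),\dots,\theta(w_m)):\theta\in\mathcal F\}.$$
Under C1 this is the fat-shattering dimension of Kearns and Schapire (1994).

## 3 Limitations of convex learning strategies

### 3.1 Bias of convex risk estimators

**Theorem 1 (Convexity forces first-order bias).** *Assume C1–C3. There are constants $c,C_0>0$, depending only on $(K,\kappa,k)$, such that the following hold whenever $\operatorname{fat}(\gamma)\ge C_0n$ and $\varepsilon\in(0,1/2]$.*

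*(a) Every convex estimator satisfies $\operatorname{Bias}_\varepsilon(\widehat R)\ge c\,\varepsilon\gamma^2$.*

*(b) If $\mathcal F$ contains a constant $t_0>0$, every convex-loss estimator satisfies $\operatorname{Bias}_\varepsilon(\widehat R)\ge c\,t_0\,\varepsilon\gamma$.*

The estimator may depend on $\mathcal F$, $\varepsilon$ and the nuisance estimates in any way. Both bounds are linear in the nuisance error. In particular, let $\mathcal F$ consist of all functions from $\mathbb N$ to $[-1,1]$. Then every convex estimator has bias at least $c\varepsilon$ at every sample size. No convex estimator can therefore be orthogonal for all action spaces at once.

The proof constructs a prior and two random members of $\mathcal F$. Whatever the data, every convex functional has posterior mean at least as large at the first as at the second. Yet the first has the smaller true risk on average.

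### 3.2 Repeated calls to standard software

One might try to avoid Theorem 1 by fitting several convex losses in sequence. We model software as an oracle for an otherwise unknown class $\mathcal F$. A *convex query* is a finite sum of convex functions of single values $\theta(w)$. A *logistic query* is a finite nonnegative combination of terms $\ell(\theta(w))-z\theta(w)$ with $z\in[0,1]$. The oracle returns a minimizer over $\mathcal F$, breaking ties by a fixed order. Queries may depend on the sample and on earlier answers, and may use unobserved covariate values.

**Theorem 2 (Standard software cannot be made doubly robust).** *There are constants $c,C>0$ such that the following hold for all $n$, all $M\ge2$, and every randomized algorithm making at most $T\ge1$ queries.*

*(a) Assume C2 and C3, with $\mathcal W$ infinite. Suppose the algorithm makes convex queries and outputs one of the answers. For every $\varepsilon\le1/2$, there are $P\in\mathcal P_\varepsilon$ and a class of at most $M+1$ functions into $[-1,1]$ such that*
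$$E_P\bar R_P(\widehat\theta)-\min_{\mathcal F}\bar R_P\ \ge\ c\varepsilon-CTM^{-c}.$$

*(b) Consider the CRR with $\mathcal W=\mathbb N$, $\pi_n=1/2$ and $\mu_n=1/4$. Suppose the algorithm makes logistic queries and outputs any function into $[-1,1]$. For every $\varepsilon\le1/4$, there are such a class and a distribution $P$, with nuisance errors at most $\varepsilon$ and $\bar R_P=R_P$, such that*
$$E_PR_P(\widehat\theta)-\min_{\mathcal F}R_P\ \ge\ c\varepsilon^2-CTM^{-c}.$$

By Hoeffding's inequality, a single minimization of $R_n$ has excess risk $O(\sqrt{\log M/n})$ in both settings. The lower bounds do not decrease with $n$. Thus the sample size needed is of order $\log M$, while the number of calls needed is exponential in $\log M$.

Part (a) covers offsets and custom convex losses. Part (b) allows arbitrary ensembling and post-processing. The orthogonal loss in (b) happens to be convex, so restricting outcomes to $[0,1]$ is a separate obstacle.

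## 4 Proposed approach: the tangent envelope

Write the tangent to $R_n$ at $\theta'$ as
$$R_n^{\theta'}(\theta)=R_n(\theta')+P_n[\dot L(O,\theta'(W))(\theta-\theta')(W)].$$
We estimate the risk by the upper envelope of these tangents,
$$R_n^{\rm env}(\theta)=\sup_{\theta'\in\mathcal F}R_n^{\theta'}(\theta).$$
This is convex because it is a supremum of affine functions. Define the curvature defect
$$D_n=\sup_{\theta,\theta'\in\mathcal F}\Big\{R_n^{\theta'}(\theta)+\frac{c_0}4\|\theta-\theta'\|_n^2-R_n(\theta)\Big\}.$$
Then
$$R_n\le R_n^{\rm env}\le R_n+D_n.\tag{1}$$

The envelope need not be evaluated in order to be minimized approximately. The following mirror descent uses only unweighted logistic regressions, whose minimizers we assume exist.

> **Algorithm 1.** Set $\theta_0=0$. For $t=0,\dots,T-1$:
>
> 1. Put $z_i=\operatorname{expit}\theta_t(W_i)-\dot L(O_i,\theta_t(W_i))/(6K)$, which lies in $[0,1]$.
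> 2. Let $\theta_{t+1}$ minimize $\sum_i\{\ell(\theta(W_i))-z_i\theta(W_i)\}$ over $\mathcal F$.

## 5 Theoretical guarantees

### 5.1 Efficiency of the envelope

Let $\varphi(x)=\bar x\log^2(e^2/\bar x)$, where $\bar x=\min(x,1)$, and set $\varphi(0)=0$. This function is continuous and nondecreasing. For $r\in\{1,2\}$, put
$$J_{n,r}=\int_0^1\gamma^{r-1}\varphi\big(\operatorname{fat}(\gamma)/n\big)\,d\gamma.$$
If $\operatorname{fat}(\gamma)\lesssim\gamma^{-p}$, direct integration gives $J_{n,r}\lesssim n^{-r/p}$ for $p>r$, and $J_{n,r}\lesssim n^{-1}\log^3(en)$ for $p\le r$.

**Theorem 3 (The one-step risk is nearly strongly convex).** *Under C1 and C2, for every $P$ and $n$,*
$$E_P\sup_{\mathcal F}|R_n^{\rm env}-R_n|\le E_PD_n\le CJ_{n,2}+2E_Pb_P(W).$$
*The constant depends only on $K$, $c_0$ and the modulus of continuity in C2.*

Theorems 1 and 3 meet with no logarithmic gap, which gives our main result.

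**Theorem 4 (When convexity is free).** *Assume C1–C3, and fix $\varepsilon\in(0,1/2]$ with $\mathcal P_\varepsilon\subset\mathcal M$. The following are equivalent.*

1. *$\operatorname{fat}(\gamma)=o(\gamma^{-4})$ as $\gamma\to0$.*
2. *Some sequence of convex estimators satisfies $\sup_{P\in\mathcal M}E_P\sup_{\mathcal F}|\widehat R-R_n|=o(n^{-1/2})$.*
3. *Some sequence of convex estimators satisfies $\operatorname{Bias}_\varepsilon(\widehat R)=o(n^{-1/2})$.*

*The tangent envelope is such a sequence whenever one exists. The theorem also holds with $O$ in place of $o$ throughout.*

In Example 2, suppose statement 1 holds and the displayed remainder is $o(n^{-1/2})$. Theorem 3 then shows that the envelope is efficient wherever the one-step estimator is. The action space need not be Donsker.

### 5.2 Convergence of the learner

**Theorem 5.** *Under C1 and C2, put $e_T=2K(1-c_0/(4K))^T$. Algorithm 1 satisfies*
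$$R_n(\theta_T)\le\inf_{\mathcal F}R_n+D_n+e_T.$$
*If $\widehat\theta$ is a global minimizer of $R_n$, then $\|\theta_T-\widehat\theta\|_n^2\le4(2D_n+e_T)/c_0$.*

For $P\in\mathcal M$, it follows that $O(\log n)$ calls recover the orthogonal learner with expected squared empirical error $O(J_{n,2}+1/n)$. For Hölder balls this is $o(n^{-2s/(2s+d)})$ at every smoothness $s>0$. Theorem 2 shows that convexity of the action space cannot be dropped.

### 5.3 Discussion and related literature

Bickel and Ritov (2003) showed that one estimator cannot in general be rate-optimal for a function and also efficient for all its bounded linear functionals. Ritov et al. (2014) proved related results for Bayes estimators. Theorem 1 requires neither an accurate function estimate nor a plug-in structure, since its only constraint is convexity.

Priors with hidden random signs go back at least to Robins and Ritov (1997), and are used for structure-agnostic lower bounds by Balakrishnan et al. (2023). Those arguments make two parameter values indistinguishable and so limit all estimators. That cannot work here, because $R_n(\theta)$ is unbiased with variance $O(1/n)$. We use an ordering of posterior laws instead.

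Loh and Wainwright (2012) showed that corrected quadratic losses can be nearly convex on sparse sets, and Datta and Zou (2017) convexified such losses by projection. Natarajan et al. (2013) considered convex envelopes of unbiased risks. Theorem 3 gives the size of the defect for general classes, and Theorem 1 shows that it is unavoidable. Given Theorem 3, Theorem 5 is a standard argument of the kind in Agarwal et al. (2012).

Our proofs also use negatively offset processes (Liang et al., 2015) and the disambiguation argument of Alon et al. (2021). For lower bounds with optimization oracles in online learning, see Hazan and Koren (2016).

Our results concern a given risk. One can instead change the risk, for example to squared error on the ratio scale (Ge and Díaz, 2026). When $\mathcal F$ is a working model, doing so generally changes the target.

## 6 Example of when convexity is cheaper than plug-in: Hölder classes

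Consider Example 1 under C3, and let $\mathcal F$ be the unit ball of the Hölder space of order $s$ on $[0,1]^d$. A *plug-in estimator* is $R_{\widehat P}$ for any data-dependent distribution $\widehat P$. Its covariate distribution need not be the empirical one.

**Theorem 6.** *(a) For every $\varepsilon\le1/2$, convex estimators have $\operatorname{Bias}_\varepsilon\gtrsim\varepsilon n^{-2s/d}$ and plug-in estimators have $\operatorname{Bias}_\varepsilon\gtrsim\varepsilon n^{-s/d}$. For fixed $\varepsilon$, these orders are attained when $s<d/2$ and $s<d$, respectively. Bias $o(n^{-1/2})$ is attainable exactly when $s>d/4$ and $s>d/2$, respectively.*

*(b) Let $W$ be uniform and let both nuisance estimates be exact. With probability bounded away from zero, every convex estimator has $\sup_{\mathcal F}|\widehat R-R_n|\gtrsim n^{-2s/d}$, and every plug-in estimator has $\sup_{\mathcal F}|\widehat R-R_n|\gtrsim n^{-s/d}$.*

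By (b), the oracle equivalence in Theorem 2 of van der Laan et al. (2024) fails for every plug-in estimator when $s\le d/2$.

Part (a) also matters when the nuisance estimates are accurate. Take Lipschitz functions of $d=20$ covariates and nuisance errors of at most $n^{-1/3}$. Every convex estimator then has worst-case bias at least of order $n^{-13/30}$, while the one-step estimator is unbiased with standard error $O(n^{-1/2})$.

## 7 Conclusion

Convexity and double robustness can be combined at no first-order cost exactly when the fat-shattering dimension is $o(\gamma^{-4})$. Convex losses and plug-in estimators fail earlier, and repeated calls to them do not suffice for general nonconvex classes.

The characterization is uniform over covariate distributions, and a particular distribution may permit a larger class. We have not shown that the factor $\varepsilon$ in Theorem 1 is attained when $\varepsilon\to0$. Theorem 2 concerns black-box access, and does not constrain algorithms that use the internal structure of the class.

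## References

- Abadie, A., Angrist, J. and Imbens, G. (2002). Instrumental variables estimates of the effect of subsidized training on the quantiles of trainee earnings. *Econometrica* 70.
- Agarwal, A., Negahban, S. and Wainwright, M. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40.
- Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC learnability of partial concept classes. arXiv:2107.08444.
- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bickel, P. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.
- Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Ann. Statist.* 45.
- Foster, D. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* 51.
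- Ge, J. and Díaz, I. (2026). Orthogonal machine learning for conditional odds and risk ratios. arXiv:2604.10412.
- Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.
- Jiang, B., Song, R., Li, J. and Zeng, D. (2019). Entropy learning for dynamic treatment regimes. *Statist. Sinica* 29.
- Kearns, M. and Schapire, R. (1994). Efficient distribution-free learning of probabilistic concepts. *J. Comput. System Sci.* 48.
- Kennedy, E. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17.
- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Loh, P.-L. and Wainwright, M. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.
- Natarajan, N., Dhillon, I., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.
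- Ritov, Y., Bickel, P., Gamst, A. and Kleijn, B. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* 29.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- van der Laan, L., Carone, M. and Luedtke, A. (2024). Combining T-learning and DR-learning: a framework for oracle-efficient estimation of causal contrasts. arXiv:2402.01972.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vansteelandt, S. and Morzywołek, P. (2023). Orthogonal prediction of counterfactual outcomes. arXiv:2311.09423.

## Appendix A. Statements and proofs of technical lemmas

### A.1 Empirical process bounds

The first lemma adapts the argument of Alon et al. (2021).

**Lemma 1.** *Assume C1. Fix $w_1,\dots,w_n$ and $t<t'$, and put $D=\operatorname{fat}((t'-t)/2)$. There is a family $\mathcal S$ of subsets of $[n]$, with $\log|\mathcal S|\le2n\varphi(D/n)$, such that every $\theta\in\mathcal F$ has some $S\in\mathcal S$ with*
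$$\{i:\theta(w_i)\ge t'\}\subset S\subset\{i:\theta(w_i)>t\}.$$

*Proof.* If $D\ge n$, take all subsets. Otherwise, say that $\mathcal G\subset\mathcal F$ shatters $I\subset[n]$ if, for each $U\subset I$, some $\theta_U\in\mathcal G$ is at least $t'$ on $U$ and at most $t$ on $I\setminus U$.

The functions $(\theta_U-\theta_{I\setminus U})/2$ lie in $\mathcal F$. On $I$, their convex hull has support function at least $(t'-t)\|\cdot\|_1/2$, so it contains the corresponding cube. Hence $|I|\le D$.

Let $s(\mathcal G)$ count the shattered sets, including the empty set when $\mathcal G$ is nonempty. Let $\mathcal G_i^+$ and $\mathcal G_i^-$ be the members with $\theta(w_i)\ge t'$ and $\theta(w_i)\le t$. A set shattered by either omits $i$. If both shatter $I$, then $\mathcal G$ shatters $I\cup\{i\}$. Therefore
$$s(\mathcal G)\ge s(\mathcal G_i^+)+s(\mathcal G_i^-).$$

Given $\theta$, start with $\mathcal G=\mathcal F$ and visit $i=1,\dots,n$. Assign to $i$ the sign whose subclass has the larger count, choosing $+$ at ties. If $\theta$ belongs to the opposite subclass, record $i$, reverse its sign, and replace $\mathcal G$ by that subclass. The set $S$ of indices with final sign $+$ has the required inclusions, and it is determined by the recorded indices.

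Each recording at least halves $s(\mathcal G)$, which remains at least one. If $D=0$, nothing is recorded and $|\mathcal S|=1$. Otherwise $s(\mathcal F)\le(en/D)^D$, so at most $h=\min\{n,D\log_2(en/D)\}$ indices are recorded. Since $h\ge D$, we get $\log|\mathcal S|\le h\log(en/h)\le2n\varphi(D/n)$. ∎

**Lemma 2.** *Assume C1. Fix $w_1,\dots,w_n$, $r\in\{1,2\}$ and a finite set $\mathcal V$. For each $v\in\mathcal V$, let $Z_1(v),\dots,Z_n(v)$ be independent, bounded by $K'$, and have means at most $-a<0$. Then*
$$E\sup_{v\in\mathcal V,\,f\in\mathcal F}\frac1n\sum_iZ_i(v)f_+(w_i)^r\le C(a,K')\Big(\frac{\log|\mathcal V|}n+J_{n,r}\Big).$$

*Proof.* Choose $\rho<1$ with $K'(\rho^{-r}-1)\le a/2$, and put $t_j=\rho^j$ for $j\ge0$. Let $\mathcal S_j$ be the family of Lemma 1 for the thresholds $t_{j+1}<t_j$. Given $f$, choose the corresponding sets $S_j$ and put
$$g_i=\sum_j(t_j^r-t_{j+1}^r)1(i\in S_j).$$
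If $f(w_i)\in(t_{j+1},t_j]$, then $g_i\in\{t_{j+1}^r,t_j^r\}$. If $f(w_i)\le0$, then $g_i=0$. Hence $|f_+(w_i)^r-g_i|\le(\rho^{-r}-1)g_i$, and
$$\sum_iZ_i(v)f_+(w_i)^r\le\sum_j(t_j^r-t_{j+1}^r)\max_{v'\in\mathcal V,\,S\in\mathcal S_j}\sum_{i\in S}\{Z_i(v')+a/2\}.$$

With $\lambda=a/K'^2$, Hoeffding's lemma gives $E\exp[\lambda\{Z_i(v')+a/2\}]\le1$. So the $j$th maximum has expectation at most $\lambda^{-1}\log(|\mathcal V||\mathcal S_j|)$. The weights sum to one. Since $\operatorname{fat}$ is nonincreasing,
$$\sum_j(t_j^r-t_{j+1}^r)\log|\mathcal S_j|\le2n\int_0^1rt^{r-1}\varphi\big(\operatorname{fat}((1-\rho)t/2)/n\big)\,dt\le CnJ_{n,r}.\qquad∎$$

### A.2 A prior with a one-sided posterior

We identify vectors indexed by $j\in[m]$ with functions on $\{w_1,\dots,w_m\}$.

**Lemma 3.** *Assume C3. There are $c>0$ and an integer $C_0$, depending only on $(K,\kappa,k)$, with the following property. Given distinct $w_1,\dots,w_m$ with $m\ge C_0n$, there is a finitely supported prior on pairs $(P,G)$, where $P\in\mathcal P_\varepsilon$ gives each $w_j$ mass at most $3/m$ and no mass elsewhere, and $G\in[-1,1]^m$, such that:*

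*(i) given any sample, $G_1,\dots,G_m$ are independent, with means $\bar G_j\ge0$;*

*(ii) $E\,P_n[\bar G(W)u(O)]\le-c\varepsilon$ for every fixed function $u$ with $|u|\le K$ and $u\le-\kappa$ on $B$.*

*Proof.* Draw $\lambda\in\{1,2,3\}^m$ with probability proportional to $(\sum_j\lambda_j)^n$. Independently, draw the pairs $(l_j,\sigma_j)$ independently and uniformly from $[k]\times\{\pm1\}$. Give $w_j$ mass $\lambda_j/\sum_{j'}\lambda_{j'}$ and conditional law $(1+\varepsilon\sigma_j\xi_{l_j})q$.

Let $N_j$ count the observations at $w_j$. The prior on $\lambda$ cancels the normalization of the masses, so the posterior is proportional to
$$\prod_j\Big[\lambda_j^{N_j}\prod_{i:W_i=w_j}\{1+\varepsilon\sigma_j\xi_{l_j}(O_i)\}\Big].$$
Thus all the $\lambda_j$ and $(l_j,\sigma_j)$ are independent a posteriori.

Put $q_j=q(B\mid w_j)$. The posterior mean of $\sigma_j$ is zero if $N_j=0$. It is $\varepsilon\{1_B(o)-q_j\}/k$ if $o$ is the only observation at $w_j$. In general, given $l_j$, it equals $\tanh\sum_i\operatorname{artanh}(\varepsilon\xi_{l_j}(O_i))$, with the sum over the observations at $w_j$. Its absolute value is therefore at most $2N_j\varepsilon$.

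Define three functions on $\{1,2,3\}$. Their posterior means $\sum_\lambda g(\lambda)\lambda^N/(1+2^N+3^N)$ are as follows.

| Function | Values | $N=0$ | $N=1$ | $N\ge2$ |
|---|---|---|---|---|
| $g_0$ | $(6,0,0)$ | $2$ | $1$ | in $[0,6\cdot3^{-N}]$ |
| $g_1$ | $(-3,0,3)$ | $0$ | $1$ | in $[0,3]$ |
| $g_2$ | $(1,-2,1)$ | $0$ | $0$ | in $[1/7,1]$ |

Set
$$G_j=\frac{k\sigma_jg_0(\lambda_j)+\varepsilon q_jg_1(\lambda_j)+21k\varepsilon g_2(\lambda_j)}{30k}\in[-1,1].$$
If $N_j=0$, then $\bar G_j=0$. If $N_j=1$, then $\bar G_j=\varepsilon1_B(o)/(30k)$. If $N_j\ge2$, the first term of the numerator has posterior mean at most $12kN_j3^{-N_j}\varepsilon\le3k\varepsilon$ in absolute value, and the last has mean at least $3k\varepsilon$. In this case $0\le\bar G_j\le\varepsilon$. This proves (i).

A given observation shares its covariate value with another with probability at most $3n/m$. Given all covariates, an observation at $w_j$ falls in $B$ with probability $q_j\ge\kappa$. Therefore
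$$E\,P_n[\bar Gu]\le-\frac{\varepsilon\kappa^2}{30k}\Big(1-\frac{3n}m\Big)+\frac{3n}mK\varepsilon.$$
Taking $C_0$ large proves (ii). ∎

### A.3 Hiding a function from an oracle

**Lemma 4.** *Let $p=\otimes_jp_j$ and $p^*=\otimes_jp_j^*$ be product laws on a finite product of finite sets, with all atoms of every $p_j$ at least $\eta_0>0$. Let $\Phi(x)=\sum_j\phi_j(x_j)$, where $p_j\phi_j\le p_j^*\phi_j$ for every $j$. Then, with constants depending only on $\eta_0$,*
$$p^*(\Phi\le t)\le C\,p(\Phi\le t)^c\qquad\text{for all }t.$$

*Proof.* Let $E=\{\Phi\le t\}$, and suppose $p^*(E)=e^{-h}>0$. Let $r_j$ be the marginals of $p^*(\cdot\mid E)$, and put $\delta_j=\|r_j-p_j^*\|_1$. Then $\sum_jr_j\phi_j\le t$. Superadditivity of relative entropy with respect to a product law, followed by Pinsker's inequality, gives $\sum_j\delta_j^2\le2h$.

If $\delta_j\le\eta_0/2$, put $r_j'=p_j+r_j-p_j^*$. Otherwise, let $r_j'$ be a point mass at a minimizer of $\phi_j$. In both cases $r_j'\phi_j\le r_j\phi_j$. The divergence $\operatorname{KL}(r_j'\|p_j)$ is at most $\delta_j^2/\eta_0$ in the first case and $\log(1/\eta_0)$ in the second. So $r'=\otimes_jr_j'$ satisfies $r'\Phi\le t$ and $\operatorname{KL}(r'\|p)\le Ch$.

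Each $r_j'$ is degenerate or has all atoms at least $\eta_0/2$. Under $r'$, the centered sum $Z=\Phi-r'\Phi$ thus satisfies $EZ^4\le C_1(EZ^2)^2$ with $C_1=\max(3,2/\eta_0)$. Hölder's inequality and $EZ=0$ give
$$EZ^2/C_1\le(E|Z|)^2\le4\,EZ^2\,r'(Z\le0).$$
Hence $r'(E)\ge1/(4C_1)$, which is also true if $Z=0$. By data processing,
$$r'(E)\log\{1/p(E)\}\le Ch+\log2.$$
Rearranging proves the claim. ∎

**Lemma 5.** *Condition on the sample. Let $\theta_1,\dots,\theta_M\sim p$ and $\theta^*\sim p^*$ be independent, and suppose every allowed query satisfies the hypotheses of Lemma 4. List $\theta^*$ last for tie-breaking. With probability at least $1-CTM^{-c}$, an algorithm making $T$ queries receives the same answers as it would if $\theta^*$ were absent.*

*Proof.* Taking $c\le1/4$ and $C$ large, we may assume that $T\le M^{1/4}$ and $M$ is large. Fix the algorithm's randomness and run it without $\theta^*$. For a query $\Phi$, put
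$$t_\Phi=\min\{t:p(\Phi\le t)\ge M^{-1/2}\}.$$

Fix a sequence of fewer than $T$ indices. The query that would follow those answers is independent of the remaining functions, of which there are at least $M-T$. The probability that none of them has $\Phi\le t_\Phi$ is at most $e^{-(M-T)/\sqrt M}$. Take a union bound over the at most $TM^T$ sequences. Except with probability $C/M$, every query in the run has minimum at most $t_\Phi$.

On this event, inserting $\theta^*$ changes the run only if $\Phi(\theta^*)<t_\Phi$ for one of its queries. These queries are independent of $\theta^*$, and $p(\Phi<t_\Phi)<M^{-1/2}$. Since $\Phi$ takes finitely many values, Lemma 4 applies to this strict inequality as well. A union bound over the $T$ queries finishes the proof. ∎

## Appendix B. Proofs of main results

### B.1 Proof of Theorem 1

Take $m=C_0n$ points shattered at scale $\gamma$. For $e\in\{\pm1\}^m$, choose $\theta^{(e)}\in\mathcal F$ with $\theta^{(e)}(w_j)=\gamma e_j$. For $z\in[-1,1]^m$, put
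$$\theta_z=\sum_e\theta^{(e)}\prod_j\frac{1+e_jz_j}2.$$
Then $\theta_z\in\mathcal F$, $\theta_z(w_j)=\gamma z_j$, and $\theta_z$ is affine in each coordinate of $z$.

For a functional $F$ and $\beta\in\{0,1\}^m$, define
$$\Phi_F(\beta)=2^{-m}\sum_eF(\theta_{e\beta})\quad\text{in case (a)},$$
where $e\beta$ is the coordinatewise product, and
$$\Phi_F(\beta)=\tfrac12F\Big(\frac{t_0+\theta_\beta}2\Big)+\tfrac12F\Big(-\frac{t_0+\theta_\beta}2\Big)\quad\text{in case (b)}.$$

In both cases, **$\Phi_{\widehat R}$ is nondecreasing in each $\beta_j$**. In (a), raising $\beta_j$ replaces values of $\widehat R$ at midpoints by averages at endpoints. In (b), each function $\phi_i(t)+\phi_i(-t)$ is even and convex, and so is nondecreasing for $t\ge0$.

For the one-step estimator,
$$\Phi_{R_n}(\beta)=\Phi_{R_n}(0)+\omega P_n[\beta(W)u(O)],\tag{2}$$
where $u(o)$ is a weighted average of $\ddot L(o,\cdot)$. In (a), $\omega=\gamma^2/2$ and
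$$u(o)=\{L(o,\gamma)+L(o,-\gamma)-2L(o,0)\}/\gamma^2.$$
In (b), integrate $\frac d{dt}\{L(o,t)+L(o,-t)\}=\int_{-t}^t\ddot L(o,v)\,dv$ from $t_0/2$ to $(t_0+\gamma)/2$. This gives (2) with $\omega=(2t_0\gamma+\gamma^2)/8\ge t_0\gamma/4$. In both cases $|u|\le K$, and $u\le-\kappa$ on $B$.

Draw $(P,G)$ as in Lemma 3. Given this pair, and independently of the sample, draw vectors $\beta^+$ and $\beta^-$ with independent Bernoulli coordinates of means $(1\pm G_j)/2$. Given only the sample, each vector still has independent coordinates, now with means $(1\pm\bar G_j)/2$. Since $\bar G_j\ge0$, monotonicity gives
$$E\Phi_{\widehat R}(\beta^+)-E\Phi_{\widehat R}(\beta^-)\ge0.$$
On the other hand, (2) and Lemma 3(ii) give
$$E\Phi_{R_n}(\beta^+)-E\Phi_{R_n}(\beta^-)=\omega E\,P_n[\bar Gu]\le-c\varepsilon\omega.$$

Given $(P,G,\beta^+,\beta^-)$, the sample has law $P^n$ and the functions being evaluated are fixed. Therefore
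$$|E\Phi_{\widehat R}(\beta^\pm)-E\Phi_{R_n}(\beta^\pm)|\le\operatorname{Bias}_\varepsilon(\widehat R).$$
Combining the three displays yields $2\operatorname{Bias}_\varepsilon(\widehat R)\ge c\varepsilon\omega$. ∎

### B.2 Proof of Theorem 2

In each part we construct a random pair $(P,\mathcal F)$ on $m$ points, with $\mathcal F=\{\theta_1,\dots,\theta_M,\theta^*\}$ and all functions zero elsewhere. It suffices to bound the excess risk averaged over this pair, with $m$ as large as we wish.

*(a)* Draw $(P,G,\beta^+)$ as above. Put $\theta^*(w_j)=e_j\beta_j^+$, with independent uniform signs $e_j$. Independently, let all coordinates of $\theta_1,\dots,\theta_M$ be independent with probabilities $(1/4,1/2,1/4)$ on $(-1,0,1)$.

The posterior of $\theta^*$ is a product law. For every convex $\phi$,
$$p_j^*\phi-p_j\phi=\frac{\bar G_j}4\{\phi(1)+\phi(-1)-2\phi(0)\}\ge0.$$
By Lemma 5, the output is one of $\theta_1,\dots,\theta_M$, except with probability $CTM^{-c}$.

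By (2) with $\gamma=1$ and Lemma 3(ii),
$$E\bar R_P(\theta^*)-E\bar R_P(\theta_1)=\tfrac14E\,P_n[\bar Gu]\le-c\varepsilon.$$
Given $P$, each $\bar R_P(\theta_i)$ is a sum of $m$ independent terms bounded by $3K/m$. Hoeffding's inequality gives
$$E\min_{i\le M}\bar R_P(\theta_i)\ge E\bar R_P(\theta_1)-C\sqrt{\log M/m}.$$
Since risks are bounded, taking $m$ large proves (a).

*(b)* Let $W$ be uniform on $[m]$. Let $q$ make $A$ and $Y$ independent Bernoulli variables with means $1/2$ and $1/4$. Put
$$\zeta_1=(2A-1)(2Y-\tfrac12),\qquad\zeta_2=-\tfrac12(2A-1).$$
At $j$, use the law $(1+\varepsilon\sigma_j\zeta_{l_j})q$, with $(l_j,\sigma_j)$ independent and uniform on $\{1,2\}\times\{\pm1\}$.

If $l_j=1$, the propensity is $1/2$ and $\mu_P(a,j)=\frac14+\frac38\varepsilon\sigma_j(2a-1)$. If $l_j=2$, then $\mu_P=1/4$ and the propensity moves by $\varepsilon/4$. Thus $\bar R_P=R_P$.

Put $\alpha=5\varepsilon/2$ and $\theta^*(j)=\alpha\sigma_j$. Independently, let the coordinates of the other functions be independent with probabilities $(1/16,7/8,1/16)$ on $(-\alpha,0,\alpha)$. Write $\Lambda=\log\cosh(\alpha/2)$. From $x^2/2-x^4/12\le\log\cosh x\le x^2/2$, we get
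$$0.76\,\varepsilon^2\le\Lambda\le0.79\,\varepsilon^2.$$

Except with probability $n^2/m$, the observed covariates are distinct. In that case each $\sigma_j$ has posterior mean at most $\varepsilon/2$ in absolute value, because $|\zeta_1+\zeta_2|=1$. A logistic term has the form
$$\phi(t)=\log2+\log\cosh(t/2)+(\tfrac12-z)t,\qquad z\in[0,1].$$
Hence
$$p_j^*\phi-p_j\phi\ge\tfrac78\Lambda-\tfrac14\alpha\varepsilon\ge(0.665-0.625)\varepsilon^2>0.$$
By Lemma 5, the output equals the output $\widetilde\theta$ of the run without $\theta^*$, except with probability $CTM^{-c}+n^2/m$.

At $j$, the conditional risk of the value $t$ exceeds that of zero by
$$\tfrac12\log\cosh(t/2)-\tfrac38\varepsilon\sigma_jt\,1(l_j=1).$$
At unobserved points, $\widetilde\theta(j)$ is independent of $(l_j,\sigma_j)$. So $ER_P(\widetilde\theta)\ge ER_P(0)-Cn/m$. In contrast,
$$ER_P(\theta^*)-ER_P(0)=\tfrac12\Lambda-\tfrac3{16}\varepsilon\alpha\le-0.07\,\varepsilon^2.$$
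Since risks are bounded, taking $m$ large proves (b). ∎

### B.3 Proof of Theorem 3

The first inequality is (1). Taylor's formula with integral remainder, together with $\mathcal F-\mathcal F=2\mathcal F$, gives
$$D_n\le2\sup_{\vartheta,f\in\mathcal F}P_n\big[\{c_0/2-\ddot L(O,\vartheta(W))\}f(W)^2\big].$$

Condition on the covariates. Choose $\delta$, with $1/\delta$ an integer, such that $|\ddot L(o,t)-\ddot L(o,t')|\le c_0/4$ whenever $|t-t'|\le\delta$. Apply Lemma 1 to each consecutive pair in the grid of spacing $\delta$ on $[-1,1]$. If $S_1,\dots,S_{2/\delta}$ are the sets for $\vartheta$, then
$$v_i=-1+\delta\sum_j1(i\in S_j)$$
lies in $[-1,1]$ and is within $\delta$ of $\vartheta(W_i)$. The set $\mathcal V$ of these vectors satisfies
$$\log|\mathcal V|\le(4n/\delta)\,\varphi\big(\operatorname{fat}(\delta/2)/n\big)\le CnJ_{n,2}.$$

Put $Z_i(v)=3c_0/4-b_P(W_i)-\ddot L(O_i,v_i)$. For each $v$, these variables are conditionally independent, bounded by $4K$, and have means at most $-c_0/4$. Since $f^2=f_+^2+(-f)_+^2\le1$,
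$$D_n\le2P_nb_P+4\sup_{v\in\mathcal V,\,f\in\mathcal F}\frac1n\sum_iZ_i(v)f_+(W_i)^2.$$
Apply Lemma 2 with $r=2$. ∎

### B.4 Proof of Theorem 4

Assume statement 1. Then $\operatorname{fat}(\gamma)\le C\gamma^{-4}$ on $(0,1]$, and
$$\sqrt n\,J_{n,2}=\int_0^{n^{1/4}}t\,\varphi\big(\operatorname{fat}(tn^{-1/4})/n\big)\,dt.$$
The integrand tends to zero pointwise. It is dominated by $t\varphi(Ct^{-4})$, which is integrable on $(0,\infty)$. Theorem 3 now gives statement 2 for the envelope. Statement 2 implies statement 3 because $\mathcal P_\varepsilon\subset\mathcal M$.

If statement 1 fails, there are $a>0$ and $\gamma_j\to0$ with $\operatorname{fat}(\gamma_j)\ge a\gamma_j^{-4}$. Along $n_j=\lfloor a\gamma_j^{-4}/C_0\rfloor$, Theorem 1(a) gives
$$\liminf_j\sqrt{n_j}\operatorname{Bias}_\varepsilon(\widehat R)\ge c\varepsilon\sqrt{a/C_0}.$$
So statement 3 fails.

For the version with $O$, the same dominating function bounds the integral. In the converse, $a$ can be taken arbitrarily large. ∎

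### B.5 Proof of Theorem 5

Let $H(t,t')=\ell(t)-\ell(t')-\dot\ell(t')(t-t')$. The iterate $\theta_{t+1}$ minimizes
$$Q(\theta)=R_n^{\theta_t}(\theta)+6KP_nH(\theta,\theta_t).$$
Since $1/6\le\ddot\ell\le1/3$ on $[-1,1]$,
$$R_n(\theta)\le Q(\theta)\le R_n^{\theta_t}(\theta)+K\|\theta-\theta_t\|_n^2.$$

Fix $\theta\in\mathcal F$, put $a=c_0/(4K)$, and evaluate $Q$ at $\theta_t+a(\theta-\theta_t)$. This gives
$$R_n(\theta_{t+1})\le(1-a)R_n(\theta_t)+a\Big\{R_n^{\theta_t}(\theta)+\frac{c_0}4\|\theta-\theta_t\|_n^2\Big\}\le(1-a)R_n(\theta_t)+a\{R_n(\theta)+D_n\}.$$
Iterating proves the first claim.

At a minimizer $\widehat\theta$, first-order optimality gives $R_n^{\widehat\theta}(\theta_T)\ge R_n(\widehat\theta)$. Hence
$$\frac{c_0}4\|\theta_T-\widehat\theta\|_n^2\le R_n(\theta_T)-R_n(\widehat\theta)+D_n\le2D_n+e_T.\qquad∎$$

### B.6 Proof of Theorem 6

The Hölder ball has supremum-norm entropy $O(\gamma^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Shattering $m$ points produces $2^m$ functions at mutual distance at least $2\gamma$. So $\operatorname{fat}(\gamma)\lesssim\gamma^{-d/s}$.

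Partition $[0,1]^d$ into $m$ equal cubes with centers $w_j$, where $C_0n\le m\lesssim n$. Let $\psi_j\in[0,1]$ be a rescaled copy of a fixed smooth bump, supported inside cube $j$ and equal to one on the concentric cube of half the side. For $\gamma=cn^{-s/d}$ with $c$ small, the functions $\theta_z=\gamma\sum_jz_j\psi_j$ belong to $\mathcal F$ for all $z\in[-1,1]^m$.

*Lower bounds in (a).* Theorem 1(a) gives the bound for convex estimators. For plug-ins, repeat case (b) of Appendix B.1 with this $\theta_z$ and $t_0=1$. The function $(1+\theta_\beta)/2$ is nonnegative and nondecreasing in $\beta$ at every $w$. Moreover,
$$R_{\widehat P}(\theta)+R_{\widehat P}(-\theta)=E_{\widehat P}\big[\{\mu_{\widehat P}(0,W)+\mu_{\widehat P}(1,W)\}\{\ell(\theta(W))+\ell(-\theta(W))\}\big].$$
So $\Phi_{R_{\widehat P}}$ is nondecreasing for every $\widehat P$, and the rest of that proof is unchanged.

*Upper bounds in (a).* Theorem 3 gives the bound for convex estimators. For plug-ins, use the empirical covariate distribution. In each arm, choose $\mu^*\in[0,1]^n$ to minimize
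$$\sup_{h\in\mathcal F}|P_nh(\chi_a-\mu^*)|.$$
Averaging over tied covariates makes $\mu^*$ a function of $W$ without changing this value.

By symmetry of $\mathcal F$, the absolute value can be dropped. Apply the minimax theorem, and for each $h$ take $\mu^*=\mu_P+(\eta/2)\operatorname{sign}h$. The minimum is then at most
$$\sup_{h\in\mathcal F}P_n\big[h\{\chi_a-\mu_P(a,W)\}-(\eta/2)|h|\big].$$
On $\mathcal P_\varepsilon$, the residuals are bounded and centered given the covariates. Split $h$ into its positive and negative parts, and apply Lemma 2 with $r=1$. The expectation is at most $CJ_{n,1}$.

The functions $\ell(\pm\theta)$, $\theta\in\mathcal F$, lie in a fixed multiple of the Hölder ball. The resulting plug-in therefore satisfies $E_P\sup_{\mathcal F}|\widehat R-R_n|\lesssim J_{n,1}$. The rates and thresholds follow from the bounds on $J_{n,r}$ in Section 5.1, with $p=d/s$.

*Part (b).* Let $\beta_j=1$ if cube $j$ contains exactly one observation, and that observation lies in $B$ and has $\psi_j(W)=1$. Otherwise let $\beta_j=0$. The variable $U=n^{-1}\sum_j\beta_j$ takes values in $[0,1]$, and
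$$EU\ge\kappa2^{-d}(1-1/m)^{n-1}\ge c.$$
So $U\ge c/2$ with probability at least $c/2$.

For this $\beta$, the calculation in (2) gives $\Phi_{R_n}(\beta)-\Phi_{R_n}(0)\le-\omega\kappa U$, whereas $\Phi_{\widehat R}(\beta)\ge\Phi_{\widehat R}(0)$. Thus
$$\sup_{\mathcal F}|\widehat R-R_n|\ge\omega\kappa U/2.$$
Here $\omega\asymp n^{-2s/d}$ for convex estimators and $\omega\asymp n^{-s/d}$ for plug-in estimators. ∎
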